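# Global Stabilization of Stochastic Strict-Feedback Systems with a Non-Triangular Lipschitz Noise Channel of Arbitrary Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic backstepping needs triangular noise, and stochastic feedback linearization leaves a diffusion term for which a control Lyapunov function (CLF) still has to be found. This paper considers strict-feedback systems with triangular noise and locally Lipschitz coefficients of any growth. We prove that they remain globally asymptotically stabilizable in probability when a further scalar noise enters through any known, globally Lipschitz function of all states and inputs that vanishes at the origin. Its intensity is unrestricted. The result follows from a general criterion, which requires certain blocks of the diffusion matrix to have rank at most one along coordinate axes and limits the growth of cross terms. The controller is event-triggered and almost surely free of Zeno behavior. If all coefficients are globally Lipschitz, a continuous CLF exists in the viscosity sense, and periodically sampled model predictive control (MPC) makes any prescribed moment of order $p<1$ decay exponentially. Counterexamples show that the conclusions can fail for rank two, for borderline growth of the cross terms, and for $p=1$.

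## 1 Introduction

A deterministic system that can be linearized by feedback can also be stabilized. For stochastic systems, CLF theory [2] and exact linearization [6,7] are both available, but the second does not supply the first. Zheng and Zhu [1] use dynamic feedback to obtain a system with linear drift and state-dependent diffusion, and they build a CLF, a Lyapunov-barrier function and an MPC law on it. Their construction assumes that this system has a quadratic CLF, which they verify for a mobile robot. This raises the question of which diffusion terms leave a linearized system stabilizable at all.

The standard answer is structural. Stochastic backstepping [3,4,5] allows noise of any intensity, provided that the noise in the $i$th equation depends only on $x_1,\dots,x_i$. Without this property, a large virtual input amplifies the noise in the very states it should regulate. For linear systems, the resulting limits on mean-square stabilization were studied by Wonham [8] and by Willems and Willems [9]. Recent algebraic criteria for stabilizability and controllability [10,11] also concern linear systems. For nonlinear systems, the nonsmooth theory of Cesaroni [12] and the sampled-data theory of Sun et al [13] take a Lyapunov function as given. The latter work also shows that periodic sampling can destroy almost sure stability when the coefficients grow superlinearly.

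Our model problem is
$$
dx_i=\big(g_i(x_1,\dots,x_i)\,x_{i+1}+b_i(x_1,\dots,x_i)\big)dt+\beta_i(x_1,\dots,x_i)\,dW'+\gamma_i(x,u)\,dW'',\quad i=1,\dots,n, \tag{1}
$$
where $x_{n+1}=u$. The functions $g_i>0$, $b_i$ and $\beta_i$ are locally Lipschitz, $\gamma$ is globally Lipschitz, and $b,\beta,\gamma$ vanish at the origin. The Brownian motion $W'$ has any dimension, and $W''$ is an independent scalar one. The case $\gamma=0$ is the backstepping class. We know of no earlier global stabilization theorem that allows an arbitrary nonlinear $\gamma$ without a smallness condition.

The main idea is to use the amplified noise as an actuator. A large virtual input may produce a fast Brownian motion along a fixed line. This motion reaches any point of the line, and its excursions have finite moments of every order below one. Related uses of recurrence and of small moments appear in Dudley [14] and in Ranade and Sahai [15], and the successive enlargement of the available directions resembles the saturation method of Jurdjevic and Kupka [16].

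Nonlinear noise creates a further difficulty. It can grow like the square root of the virtual input, so that neither drift nor diffusion dominates, and it can point in different directions for the two signs of that input. The fast motion is then planar and misses points. We handle this case by a Liouville theorem, proved by rescaling at infinity. Liouville properties of Bellman operators have been studied under Lyapunov hypotheses [17], whereas here such a property produces the Lyapunov function.

The contributions are the following.

- Under a sign condition, a rank-one condition and a growth condition (Assumptions 1–3), an event-triggered controller achieves global asymptotic stability in probability. Every system (1) is covered (Theorem 3).
- For globally Lipschitz coefficients, only the first two conditions are needed. A continuous viscosity CLF then exists, and periodic MPC gives exponential decay of any prescribed moment of order $p<1$ (Theorems 1 and 2). This covers globally dynamic feedback linearizable systems whose transformed noise is globally Lipschitz, vanishes at the origin and has rank at most one.
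- The rank, the growth condition and the range of $p$ are sharp. The theorems apply to systems that have no quadratic CLF (Theorem 4).

The controllers use the model, including the diffusion, and the inputs are not subject to a fixed bound. The feedback laws may be discontinuous, and the constants come from a compactness argument.

Section 2 states the assumptions and proves the Liouville theorem. Section 3 constructs the CLF, and Section 4 presents the two controllers. Section 5 gives the counterexamples and a robot example.

## 2 Stochastic Systems with Rank-One Non-Triangular Noise

Consider the Itô system
$$
dx=f(x,u)\,dt+\sigma(x,u)\,dW, \tag{2}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $W$ is a $d$-dimensional Brownian motion. Throughout, $f$ and $\sigma$ are locally Lipschitz and vanish at $(0,0)$. The generator is
$$
\mathcal L^u\varphi(x)=D\varphi(x)\cdot f(x,u)+\tfrac12\operatorname{tr}\big(\sigma(x,u)^TD^2\varphi(x)\,\sigma(x,u)\big).
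$$
Matrices carry the Frobenius norm.

Write $w=(x,u)\in\mathbb R^{n+m}$, let $e_j$ be the coordinate vectors, and identify $\mathbb R^n$ with the first $n$ coordinates. Let $P_i$ be the projection of $\mathbb R^n$ onto $\operatorname{span}(e_1,\dots,e_i)$. For each $i\le n$ fix an index $\nu(i)\in\{i+1,\dots,n+m\}$. The coordinate $w_{\nu(i)}$ is the virtual input of $x_i$. For $y\in\operatorname{ran}P_i$ and $s\in\mathbb R$, set
$$
F_i(y,s)=P_if(y+se_{\nu(i)}),\qquad \Sigma_i(y,s)=P_i\sigma(y+se_{\nu(i)}).
$$
The following assumptions are made at every level $i=1,\dots,n$.

**Assumption 1.** $F_i(0,s)=a_i(s)e_i$, where $s\,a_i(s)\ge\alpha s^2$ for all $s$ and some constant $\alpha>0$.

**Assumption 2.** $\operatorname{rank}\Sigma_i(0,s)\le1$ for all $s$.

**Assumption 3.** For each $y$ there is $\theta_i(y)>0$ such that, as $|s|\to\infty$,
$$
F_i(y,s)=\theta_i(y)a_i(s)e_i+o(|a_i(s)|),\qquad \Sigma_i(y,s)=\Sigma_i(0,s)+o(|a_i(s)|^{1/2}).
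$$

System (1) satisfies all three with $\nu(i)=i+1$, $a_i(s)=g_i(0)s$ and $\theta_i=g_i/g_i(0)$. Indeed, only the last column of $\Sigma_i(0,s)$ can be nonzero, and both remainders are bounded in $s$. The assumptions allow more than (1). For example, each virtual input may act on the earlier states through its own Brownian motion.

Fix $n,m,d,\nu,\alpha$ and a number $L$. Let $\mathcal C$ be the class of pairs $(f,\sigma)$ that vanish at the origin, are globally $L$-Lipschitz, and satisfy Assumptions 1 and 2. Its members satisfy Assumption 3 with $\theta_i=1$, since the remainders are at most $L|y|$. The class $\mathcal C$ is compact under locally uniform convergence, and it is invariant under the scaling
$$
f_r(w)=f(rw)/r,\qquad \sigma_r(w)=\sigma(rw)/r,\qquad r>0. \tag{3}
$$

We use the language of viscosity solutions [18]. A *jet* of an upper semicontinuous function $U$ at $x$ is a pair $(q,X)=(D\varphi(x),D^2\varphi(x))$, where $\varphi\in C^2$ and $U-\varphi$ has a local maximum at $x$.

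**Definition 1.** An upper semicontinuous function $U:\mathbb R^n\to[0,\infty)$ is a *subsolution* of (2) if
$$
q\cdot f(x,u)+\tfrac12\operatorname{tr}\big(\sigma(x,u)^TX\sigma(x,u)\big)\ge0 \tag{4}
$$
for every $x$, every jet $(q,X)$ at $x$ and every $u\in\mathbb R^m$.

Informally, no input can decrease a subsolution on average. At a point where $U=0$, every jet has $q=0$ and $X\ge0$, so (4) holds automatically.

The *upper limit* of a locally uniformly bounded sequence $U_k$ is the upper semicontinuous function $x\mapsto\limsup_{k\to\infty,\,x'\to x}U_k(x')$. If the $U_k$ are upper semicontinuous, each jet of the upper limit at $x$ is a subsequential limit of jets of $U_k$ at points tending to $x$ [18, Sections 4 and 6].

We say that $U$ is *constant along* $c$ if $U(x+tc)=U(x)$ for all $x$ and $t$. Such vectors $c$ form a linear subspace $S(U)$.

**Lemma 1.** Let $U:\mathbb R^n\to[0,\infty)$ be upper semicontinuous, and let $c,c'\in\mathbb R^n$.

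a. If $q\cdot c=0$ for all jets, then $c\in S(U)$.

b. If $U(x)=o(|x|)$ at infinity and $c^TXc\ge0$ for all jets, then $c\in S(U)$.

c. If $U$ is bounded and $c^TXc+c'^TXc'\ge0$ for all jets, then $c,c'\in S(U)$.

*Proof.* Let $H$ be a subspace and $\psi\in C^2(H)$. Suppose that $y\mapsto U(x+y)-\psi(y)$ has a local maximum at $0\in H$. Maximize
$$
U(x+y+z)-\psi(y)-|y|^4-k|z|^2
$$
over a small closed ball in $H\times H^\perp$. The maximizers tend to $(0,0)$ as $k\to\infty$. Thus every jet of $U|_{x+H}$ is a limit of restrictions of jets of $U$, and the hypotheses pass to the corresponding lines and planes.

We now use the classical test-function characterizations of monotone, convex and subharmonic functions (see [18,19]). In case a, the restriction to each line parallel to $c$ is both nondecreasing and nonincreasing. In case b, it is convex with sublinear growth, hence constant. In case c with $c,c'$ independent, $(s,t)\mapsto U(x+sc+tc')$ is a bounded subharmonic function on $\mathbb R^2$, hence constant. If $c,c'$ are dependent, case b applies. ∎

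**Lemma 2.** Let Assumptions 1–3 hold, and let $U$ be a nonconstant subsolution with $U(x)=o(|x|)$ at infinity. Let $i$ be the largest index with $e_i\notin S(U)$. Then there are $c_+,c_-\in S(U)^\perp$ such that
$$
\pm\,\theta_i(P_ix)\,q_i+\tfrac12c_\pm^TXc_\pm\ge0 \tag{5}
$$
for every $x$ and every jet $(q,X)$ at $x$.

*Proof.* Write $S=S(U)$, and let $\pi$ be the orthogonal projection onto $S^\perp$. Let $\varphi$ define the jet $(q,X)$ at $x$. Since $U$ is constant on $x+S$, we have $\pi q=q$. The test function $x'\mapsto\varphi(x+\pi(x'-x))$ shows that $(q,\pi X\pi)$ is a jet at every point of $x+S$.

Put $y=P_ix$. Since $e_{i+1},\dots,e_n\in S$, we have $\pi=\pi P_i$, and the state part of $y+se_{\nu(i)}$ belongs to $x+S$. Therefore (4) gives
$$
q\cdot F_i(y,s)+\tfrac12\operatorname{tr}\big(\Sigma_i(y,s)^T\pi X\pi\,\Sigma_i(y,s)\big)\ge0\qquad\text{for all }s. \tag{6}
$$

Let $\Gamma(s)=\pi\Sigma_i(0,s)$. This matrix does not depend on $x$ or on the jet. Any limit $\Gamma_*$ of scalar multiples of these matrices has rank at most one and has its columns in $S^\perp$. Hence $\Gamma_*\Gamma_*^T=cc^T$ for some $c\in S^\perp$.

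Suppose that $|\Gamma(s_k)|^2/|a_i(s_k)|\to\infty$ for some $|s_k|\to\infty$. Pass to a subsequence along which $\Gamma(s_k)/|\Gamma(s_k)|$ converges, and divide (6) by $|\Gamma(s_k)|^2$. By Assumption 3, we obtain a unit vector $c\in S^\perp$ with $c^TXc\ge0$ for all jets. Lemma 1b gives $c\in S$, a contradiction.

Hence $\Gamma(s)/|a_i(s)|^{1/2}$ is bounded for large $|s|$. Choose sequences $s\to+\infty$ and $s\to-\infty$ along which it converges, and let $c_+$ and $c_-$ correspond to the two limits. Dividing (6) by $|a_i(s)|$ and using Assumptions 1 and 3 yields (5). ∎

The next proposition is the basis of all our stabilization results.

**Proposition 1.**

a. Under Assumptions 1–3, every bounded subsolution is constant.

b. If $(f,\sigma)\in\mathcal C$, every subsolution with $U(x)\le C(1+|x|^p)$ for some $p\in(0,1)$ is constant.

*Proof.* a. Suppose that $U$ is bounded and nonconstant. Adding the two inequalities (5) and applying Lemma 1c gives $c_\pm\in S(U)$. Since also $c_\pm\in S(U)^\perp$, both vectors vanish. Then (5) gives $q_i=0$ for all jets, so $e_i\in S(U)$ by Lemma 1a. This contradicts the choice of $i$.

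b. Suppose that there is a counterexample. Among all counterexamples, over all members of $\mathcal C$ and all exponents below one, choose $U$ with $\dim S(U)$ maximal. By part a, $U$ is unbounded. Let $i$ and $c_\pm$ be given by Lemma 2, with $\theta_i=1$.

Set
$$
m_j=\max_{|x|\le2^j}U(x),\qquad \Delta_j=m_{j+1}-m_j,
$$
and fix $p'\in(p,1)$. Infinitely many $\Delta_j$ are positive, and $2^{-p'j}\Delta_j\to0$. Let $j_k$ maximize $2^{-p'j}\Delta_j$ over $j\ge k$. Then
$$
\Delta_{j_k}>0,\qquad \Delta_{j_k+l}\le2^{p'l}\Delta_{j_k}\quad(l\ge0). \tag{7}
$$
With $r_k=2^{j_k}$, define
$$
U_k(x)=\frac{\max\{U(r_kx)-m_{j_k},\,0\}}{\Delta_{j_k}}.
$$
This function vanishes for $|x|\le1$, and its maximum over $|x|\le2$ equals one. Summing (7) gives $U_k(x)\le C'|x|^{p'}$ with $C'$ independent of $k$. Moreover, $S(U)\subseteq S(U_k)$.

If $U_k(x)>0$ and $(q,X)$ is a jet of $U_k$ at $x$, then $\Delta_{j_k}(q/r_k,X/r_k^2)$ is a jet of $U$ at $r_kx$. If $U_k(x)=0$, then $q=0$ and $X\ge0$. It follows that $U_k$ is a subsolution for $(f_{r_k},\sigma_{r_k})$, and that all its jets satisfy
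$$
\pm q_i+\frac1{2r_k}c_\pm^TXc_\pm\ge0. \tag{8}
$$

Pass to a subsequence along which $(f_{r_k},\sigma_{r_k})$ converges in $\mathcal C$, and let $U_\infty$ be the upper limit of $U_k$. It is a subsolution for the limiting system, and $U_\infty\le C'|x|^{p'}$. It vanishes for $|x|<1$ and is at least one at some point with $|x|\le2$. Thus it is another counterexample.

Clearly $S(U)\subseteq S(U_\infty)$. By (8), all jets of $U_\infty$ have $q_i=0$, so $e_i\in S(U_\infty)$ as well. This contradicts the maximality of $\dim S(U)$. ∎

## 3 Design of Stochastic CLF

We first relate sampled dynamics to the generator. Proposition 1 then shows that a finite-horizon value function is a Lyapunov function. Finally, we transfer the result through dynamic feedback linearization. From now on, $p\in(0,1)$ is fixed.

### 3.1 Sampled Dynamics and the Generator

Let $T_h^uZ(x)=E\,Z(x_h)$, where $x_t$ solves (2) from $x$ with the constant input $u$. We will use sequences of Borel functions $Z_k$, periods $h_k\to0$ and operators $T_k^u$ in two situations.

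(I) The pairs $(f_k,\sigma_k)\in\mathcal C$ converge to $(f,\sigma)$, $T_k^u$ is the operator $T_{h_k}^u$ of the $k$th system, and $|Z_k(x)|\le|x|^p$.

(II) The locally Lipschitz pair $(f,\sigma)$ is fixed, $|Z_k|\le1$, and $T_k^uZ(x)=E\,Z(x_{h_k\wedge\tau_k})$, where $\tau_k=\inf\{t:|x_t|\ge k\}$.

The following lemma adapts the argument of Barles and Souganidis [20].

**Lemma 3.** In either situation, let $Z$ be the upper limit of $Z_k$. Suppose that $\varphi\in C^2$ and $Z-\varphi$ has a local maximum at $\bar x$. Then, along a subsequence, there are points $x^k\to\bar x$ such that
$$
\limsup_k\frac{T_k^{u_k}Z_k(x^k)-Z_k(x^k)}{h_k}\le\mathcal L^u\varphi(\bar x)
$$
along any further subsequence and for any inputs $u_k\to u$.

*Proof.* Adding $|x-\bar x|^4$ to $\varphi$, we may assume that the maximum is strict on a closed ball $B$ centered at $\bar x$. Pass to a subsequence that realizes the upper limit at $\bar x$. Put $\xi_k=\sup_B(Z_k-\varphi)$, and choose $x^k\in B$ with
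$$
Z_k(x^k)-\varphi(x^k)\ge\xi_k-h_k^2 .
$$
Every cluster point of $x^k$ maximizes $Z-\varphi$ on $B$, so $x^k\to\bar x$.

Start the solution at $x^k$ with input $u_k$, and let $\tau$ be its exit time from the interior of $B$. The coefficients are uniformly bounded up to $\tau$. The Burkholder–Davis–Gundy inequality with exponent eight therefore gives $P(\tau\le h_k)=O(h_k^4)$.

In both situations, the random variable whose mean defines $T_k^{u_k}Z_k(x^k)$ is bounded in $L^2$. On $\{\tau>h_k\}$ it is at most $\varphi(x_{h_k\wedge\tau})+\xi_k$, for large $k$. By the Cauchy–Schwarz inequality,
$$
T_k^{u_k}Z_k(x^k)-Z_k(x^k)\le E\,\varphi(x_{h_k\wedge\tau})-\varphi(x^k)+O(h_k^2).
$$
Divide by $h_k$ and apply Itô's formula and bounded convergence. ∎

### 3.2 Stochastic CLF from a Finite-Horizon Problem

Let $(f,\sigma)\in\mathcal C$ and $0<h\le\delta<1$. Define
$$
V_0(x)=|x|^p,\qquad V_{j+1}(x)=\min\Big\{|x|^p,\ \delta h|x|^p+\min_{|u|\le|x|/\delta}T_h^uV_j(x)\Big\}. \tag{9}
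$$
By induction, $0\le V_{j+1}\le V_j$.

These functions are continuous. To see this, compare the solutions from $x$ and $x'$ with the inputs $|x|v$ and $|x'|v$, where $|v|\le1/\delta$. Gronwall's inequality gives $E|x_h-x'_h|^2\le e^{2Ch}|x-x'|^2$ with $C=C(L,\delta)$. Induction in (9) yields
$$
|V_j(x)-V_j(x')|\le(1+\delta jh)\,e^{Cjh}\,|x-x'|^p. \tag{10}
$$
In particular, the inner minimum in (9) is attained. For a horizon $N\ge1$, let $\kappa(x)$ be the lexicographically least minimizer of $T_h^uV_{N-1}(x)$ over $|u|\le|x|/\delta$. This is a Borel function. We consider the sampled feedback
$$
u_t=\kappa(x_{jh}),\qquad jh\le t<(j+1)h. \tag{11}
$$
Since $|u_t|\le\sup_{s\le t}|x_s|/\delta$, the usual moment estimate gives
$$
E\sup_{s\le t}|x_s-x_0|^2\le C_0\,t\,|x_0|^2,\qquad 0\le t\le2, \tag{12}
$$
where $C_0$ depends only on $L$ and $\delta$.

**Proposition 2.** There are $\delta\in(0,1)$ and $c>0$, depending only on $\mathcal C$ and $p$, with the following property. For all $(f,\sigma)\in\mathcal C$, $h\le\delta$, $N\ge1/(\delta h)$ and $x\in\mathbb R^n$,
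$$
c|x|^p\le V_N(x)\le\tfrac12|x|^p, \tag{13}
$$
$$
T_h^{\kappa(x)}V_N(x)\le V_N(x)-\delta h|x|^p. \tag{14}
$$

*Proof.* Suppose that the upper bound in (13) fails for every $\delta=1/k$, $k\ge2$. Then there are systems $(f_k,\sigma_k)\in\mathcal C$, periods $h_k\le1/k$, horizons $N_k\ge k/h_k$ and points $z_k$ whose value functions satisfy $V^k_{N_k}(z_k)>\frac12|z_k|^p$.

The value function of $(f,\sigma)$ at $rx$ equals $r^p$ times that of $(f_r,\sigma_r)$ at $x$. We may therefore assume $|z_k|=1$. Passing to a subsequence, we may also assume that the points and the systems converge.

Average over the horizon by setting
$$
Z_k=\frac1{N_k}\sum_{j=0}^{N_k-1}V_j^k .
$$
Then $V_{N_k}^k\le Z_k\le|x|^p$. For $|u|\le k|x|$, the recursion gives $V^k_{j+1}(x)\le h_k|x|^p/k+T_k^uV^k_j(x)$. Averaging these inequalities, we obtain
$$
Z_k(x)\le T_k^uZ_k(x)+\Big(\frac{h_k}k+\frac1{N_k}\Big)|x|^p\le T_k^uZ_k(x)+\frac{2h_k}k|x|^p. \tag{15}
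$$

Let $Z$ be the upper limit of $Z_k$. Near any $\bar x\ne0$, each fixed $u$ satisfies $|u|\le k|x|$ for large $k$. Lemma 3 and (15) thus give (4) for $Z$ at $\bar x$. At the origin, (4) holds because $Z(0)=0$. By Proposition 1b, $Z\equiv0$. However, $Z\ge\frac12$ at $\lim z_k$. This contradiction proves the upper bound for some $\delta$, which we now fix.

For $x\ne0$, the upper bound shows that the second entry in (9) is the one that defines $V_N(x)$. Since $V_{N-1}\ge V_N$, inequality (14) follows. It is trivial at $x=0$.

Summing (14) along the closed loop (11) gives
$$
V_N(x_0)\ge\delta h\sum_{j\ge0}E|x_{jh}|^p .
$$
Choose $t_0\in(0,2]$ with $(C_0t_0)^{p/2}\le\frac12$. By (12) and the subadditivity of $|\cdot|^p$, we have $E|x_t|^p\ge\frac12|x_0|^p$ for $t\le t_0$. The interval $[0,t_0]$ contains at least $t_0/h$ sampling times. Hence the lower bound in (13) holds with $c=\delta t_0/2$. ∎

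We use the nonsmooth notion of CLF studied in [12].

**Definition 2.** A continuous, positive definite and radially unbounded function $V$ is a *viscosity stochastic CLF* if $\inf_u\mathcal L^u\varphi(x)<0$ whenever $\varphi\in C^2$ and $V-\varphi$ has a local minimum at $x\ne0$.

For $V\in C^2$, this is the usual condition $\inf_u\mathcal L^uV<0$.

**Theorem 1.** Let $f,\sigma$ be globally Lipschitz and satisfy Assumptions 1 and 2. For each $p\in(0,1)$, system (2) has a viscosity stochastic CLF $V$ with $c|x|^p\le V(x)\le|x|^p$. More precisely,
$$
\min_{|u|\le|x|/\delta}\mathcal L^u\varphi(x)\le-\delta|x|^p \tag{16}
$$
whenever $\varphi\in C^2$ and $V-\varphi$ has a local minimum at $x$. Here $c,\delta$ are the constants of Proposition 2.

*Proof.* Take $h_k\to0$ and $N_k=\lceil1/(\delta h_k)\rceil$. Let $V^k$ and $\kappa_k$ be the corresponding value functions and feedback laws. By (10), a subsequence of $V^k$ converges locally uniformly to a function $V$, which inherits (13).

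Let $V-\varphi$ have a local minimum at $x$. Apply Lemma 3 to $Z_k=-V^k$ and $-\varphi$, with $u_k=\kappa_k(x^k)$. Along a subsequence, $u_k\to u$ with $|u|\le|x|/\delta$. By (14), we obtain $\delta|x|^p\le-\mathcal L^u\varphi(x)$. ∎

### 3.3 Transfer through Dynamic Feedback Linearization

Consider an Itô plant with state $\zeta$, together with a compensator that has state $\eta$ and a new input $u$.

**Corollary 1.** Suppose that a global $C^2$ diffeomorphism $x=\Phi(\zeta,\eta)$ with $\Phi(0)=0$ transforms the compensated plant into
$$
dx=(Ax+Bu)\,dt+\sigma(x,u)\,dW .
$$
Suppose also that $(A,B)$ is controllable, and that $\sigma$ is globally Lipschitz, vanishes at the origin and has rank at most one everywhere. Then the transformed system has a viscosity stochastic CLF $V$, and
$$
\widehat V(\zeta)=\min_\eta V(\Phi(\zeta,\eta))
$$
is a viscosity stochastic CLF of the plant.

*Proof.* A linear change of state and an invertible linear feedback put $(A,B)$ in Brunovsky form. After ordering the coordinates, the drift is $f_i(w)=w_{\nu(i)}$, where $\nu$ is injective and $\nu(i)>i$. Assumptions 1 and 2 hold, so Theorem 1 provides $V$.

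The function $V\circ\Phi$ is continuous, positive definite and proper, and hence so is $\widehat V$. Let $\widehat V-\varphi$ have a local minimum at $\zeta\ne0$, and let $\eta$ attain the minimum that defines $\widehat V(\zeta)$. Then $V\circ\Phi-\varphi$ has a local minimum at $(\zeta,\eta)$. Some input therefore makes the generator of the compensated plant negative on $\varphi$. Since $\varphi$ depends only on $\zeta$, this value is the plant generator applied to $\varphi$ at the corresponding plant input. ∎

Minimization over the compensator state is the device used in [1], following deterministic designs such as [21]. In Corollary 1, the CLF of the linearized system is obtained as a conclusion.

## 4 CLF Based Stochastic Model Predictive Control

The recursion (9) is the dynamic program for the stochastic MPC problem
$$
\min\ E\Big[\delta h\sum_{j=0}^{\vartheta-1}|x(j|k)|^p+|x(\vartheta|k)|^p\Big]\qquad\text{s.t.}\quad x(0|k)=x_{kh},\quad |u(j|k)|\le|x(j|k)|/\delta .
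$$
The predictions follow (2) with held inputs. The minimum is over feedback policies and stopping steps $\vartheta\le N$, and (11) applies the first optimal input. A variable horizon was also used in the deterministic scheme of Michalska and Mayne [22].

**Theorem 2.** Let $f,\sigma$ be globally $L$-Lipschitz and satisfy Assumptions 1 and 2, and let $p\in(0,1)$. There are $\delta\in(0,1)$ and $M$, depending only on $n,m,d,\nu,\alpha,L$ and $p$, with the following property. For every period $h\le\delta$ and every horizon $N\ge1/(\delta h)$, the MPC law (11) gives
$$
E\sup_{t\ge T}|x_t|^p\le Me^{-\delta T}|x_0|^p\qquad(T\ge0,\ x_0\in\mathbb R^n). \tag{17}
$$
Consequently, $\limsup_{t\to\infty}t^{-1}\log|x_t|\le-\delta/p$ almost surely, and
$$
P\Big\{\sup_{t\ge0}|x_t|\ge\rho\Big\}\le M\big(|x_0|/\rho\big)^p\qquad(\rho>0). \tag{18}
$$

*Proof.* Take $\delta$ from Proposition 2. Inequalities (13) and (14) give $E\,V_N(x_{(j+1)h})\le(1-\delta h)E\,V_N(x_{jh})$. Hence
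$$
E|x_{jh}|^p\le c^{-1}e^{-\delta jh}|x_0|^p .
$$
For an integer $l\ge0$, let $jh$ be the last sampling time not exceeding $T+l$. Then $[T+l,T+l+1]\subseteq[jh,jh+2]$. Applying (12) conditionally at time $jh$ gives
$$
E\sup_{T+l\le t\le T+l+1}|x_t|^p\le\big(1+(2C_0)^{p/2}\big)c^{-1}e^{-\delta(T+l-1)}|x_0|^p .
$$
Summing over $l$ proves (17). The two consequences follow from Markov's inequality and the Borel–Cantelli lemma. ∎

**Remark 1.** If an unsafe region lies at distance $\rho$ from the origin, (18) bounds the probability of ever entering it, including between samples. We do not use the probability-one safety statement of [1], which rests on a type of argument refuted in [23]. Theorem 4c below shows that zero risk is in general unattainable under our hypotheses.

We now drop the global Lipschitz condition. A held input may then allow explosion within one period [13], so we interrupt it when the state reaches a prescribed sphere. The controller alternates between two kinds of phases.

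For the *local phase*, keep $f$ and $\sigma$ on $|w|\le1$, and replace them for $|w|>1$ by $|w|f(w/|w|)$ and $|w|\sigma(w/|w|)$. The modified system is globally Lipschitz and inherits Assumptions 1 and 2. Apply Theorem 2 to it with $h=\delta$ and $N=\lceil\delta^{-2}\rceil$, obtaining $\kappa$ and $M$. Set $\rho_0=\delta/2$, and choose $r\in(0,\rho_0)$ with
$$
M(r/\rho_0)^p\le\tfrac12. \tag{19}
$$

For the *global phase*, fix a dense sequence $u^1,u^2,\dots$ in $\mathbb R^m$. Let $T_k^u$ be the stopped operator of situation (II) for the original system, with $h_k=1/k$. Define
$$
Q_0^k=\mathbf 1_{\{|x|\ge r\}},\qquad Q^k_{j+1}=\min\Big\{Q^k_0,\ \min_{l\le k}T_k^{u^l}Q^k_j\Big\}. \tag{20}
$$
These functions are Borel and nonincreasing in $j$. They equal zero for $|x|<r$ and one for $|x|\ge k$. By backward induction, $Q_j^k(x)$ is the probability that the minimizing policy fails to reach $\{|x|<r\}$ at a sampling time within $j$ steps and before $\tau_k$.

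**Proposition 3.** Under Assumptions 1–3, $Q^k_{k^2}\to0$ locally uniformly as $k\to\infty$.

*Proof.* Put $Z_k=k^{-2}\sum_{j<k^2}Q_j^k$. Then $Q^k_{k^2}\le Z_k\le Q_0^k$. Averaging (20) gives
$$
Z_k\le T_k^{u^l}Z_k+h_k^2\qquad(l\le k).
$$
By Lemma 3, the upper limit $Z$ satisfies (4) for every $u^l$, and hence for every $u$ by continuity. Thus $Z$ is a bounded subsolution that vanishes for $|x|<r$. Proposition 1a gives $Z\equiv0$, which proves the claim. ∎

**Algorithm 1** (event-triggered stochastic MPC)

1. Measure the state $x$. If $|x|<r$, go to step 2. Otherwise go to step 3.
2. *Local phase.* Restart the sampling clock and apply (11) with period $\delta$. If $|x_t|$ reaches $\rho_0$, return to step 1 immediately.
3. *Global phase.* Choose the least $k$ with $Q^k_{k^2}(x)\le\frac12$, and sample with period $1/k$ for at most $k^2$ steps. When $j$ steps remain, hold the first $u^l$, $l\le k$, that minimizes $T_k^{u^l}Q^k_{j-1}$ at the sampled state. Return to step 1 as soon as a sample satisfies $|x|<r$, or $|x_t|$ reaches $k$, or the steps are exhausted.

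**Theorem 3.** Let $f,\sigma$ be locally Lipschitz, vanish at the origin and satisfy Assumptions 1–3, and let $p\in(0,1)$. Under Algorithm 1, the following statements hold almost surely for every initial state.

a. The solution exists for all time, and every bounded time interval contains finitely many input updates.

b. $\limsup_{t\to\infty}t^{-1}\log|x_t|\le-\delta/p$.

Moreover, there is $M'$ such that $P\{\sup_t|x_t|\ge\rho\}\le M'(|x_0|/\rho)^p$ for all $x_0$ and all $\rho\in(0,1]$. Thus the origin is globally asymptotically stable in probability. In particular, this holds for every system (1).

*Proof.* Step 3 is well defined by Proposition 3. During each phase, the state and the input remain in bounded sets determined at the start of that phase. The solution is therefore well defined throughout the phase, and all phases start at stopping times.

During a local phase, $|x_t|+|u_t|\le\rho_0+\rho_0/\delta\le1$. The solution then coincides with that of the modified system. By (18), (19) and the strong Markov property, a local phase lasts forever with conditional probability at least $\frac12$.

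A global phase has finite length. By the choice of $k$, it is followed by a local phase with conditional probability at least $\frac12$.

Hence, at the start of any phase, the conditional probability that this phase or the next one lasts forever is at least $\frac14$. Almost surely there are only finitely many phases, and the last one is local. Each phase has a fixed positive sampling period, which proves a. Statement b follows by applying Theorem 2 to the modified system started at the beginning of each local phase.

If $|x_0|<r$ and $\rho\le\rho_0$, the probability bound is (18), since the two solutions agree until they reach radius $\rho_0$. The choice $M'=\max\{M\rho_0^{-p},r^{-p}\}$ covers the remaining cases. ∎

## 5 Application to Integrator Chains and Wheeled Mobile Robots

We first test the hypotheses on a chain of integrators, with drift $f_i=x_{i+1}$, $x_{n+1}=u$ and $\nu(i)=i+1$. Assumption 1 holds. Fix a level $\ell$ with $2\le\ell\le n$, and introduce the complex variables
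$$
z=x_{\ell-1}+\mathrm i\,x_\ell,\qquad F=x_\ell+\mathrm i\,x_{\ell+1},\qquad G=F-\tfrac32z .
$$
We add noise only to the two equations that form $dz=F\,dt$. A control is *admissible* if it is progressively measurable and almost surely square integrable on bounded intervals. This includes controls with memory and randomization. Write $\langle v\rangle=(1+|v|^2)^{1/2}$.

**Theorem 4.** The following statements hold for every admissible control.

a. *Rank two.* Let
$$
dz=F\,dt+(G+z)\,dW_1+\mathrm iG\,dW_2 .
$$
The coefficients are linear, and Assumption 2 fails only at level $\ell$, where the rank is two. If $z_0\ne0$, then $\limsup_{t\to\infty}t^{-1}\log|z_t|\ge1$ almost surely.

b. *Borderline growth.* Let
$$
dz=F\,dt+3\mathrm iz\,\big(\langle w\rangle/\langle z\rangle\big)^{1/2}dW .
$$
The noise is scalar, smooth and of linear growth. Assumption 2 holds, and Assumption 3 holds with $O$ in place of $o$ in its second relation. If $|z_0|>1$, then $|z_t|\ge e^t|z_0|$ for all $t$, almost surely.

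c. *First moment.* Let
$$
dz=F\,dt+\mathrm iG\,dW .
$$
Theorems 1–3 apply, but $E\sup_{s\le t}|z_s|\ge e^t|z_0|$. Hence (17) fails for $p=1$. If $z_0\ne0$, the state leaves every bounded set with positive probability. The system has no quadratic stochastic CLF.

*Proof.* a. Below level $\ell$, the matrix $\Sigma_i$ has at most one nonzero row. Above that level, $\Sigma_i(0,s)=0$. At level $\ell$, its two columns correspond to $\mathrm is$ and $-s$.

Let $\tau$ be the first zero of $z$. Before $\tau$, the Itô drift of $\log|z|$ is
$$
\operatorname{Re}\Big(\frac Fz-\frac{(G+z)^2-G^2}{2z^2}\Big)=\operatorname{Re}\frac{F-G}z-\frac12=1 .
$$
Thus $\log|z_t|=\log|z_0|+t+Y_t$, where $Y$ is a continuous local martingale on $[0,\tau)$. As $t\uparrow\tau$, such a process either has a finite limit or has upper limit $+\infty$. It cannot tend to $-\infty$. Hence $\tau=\infty$ and $\limsup_tY_t>-\infty$, which proves the claim.

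b. Since $|z|\le|w|$, the modulus of the noise is at most $3|w|$. At levels $i\ge\ell$, we have $\Sigma_i(0,s)=0$ and $\Sigma_i(y,s)=O(|s|^{1/2})$. At lower levels, the remainder in Assumption 3 is bounded.

The noise is orthogonal to $z$, so $|z|^2$ has no martingale part. For $|z|\ge1$, the bound $|F|\le|w|$ gives
$$
\frac d{dt}|z|^2=2\operatorname{Re}(F\bar z)+9|z|^2\frac{\langle w\rangle}{\langle z\rangle}\ge\Big(\frac9{\sqrt2}-2\Big)|z||w|\ge2|z|^2 .
$$

c. Assume $z_0\ne0$, and put $\omega=\operatorname{Re}(G\bar z)/|z|$. Before the first zero $\tau$ of $z$, the drift of $|z|$ is
$$
\frac32|z|+\omega+\frac{\omega^2}{2|z|}=|z|+\frac{(|z|+\omega)^2}{2|z|}\ge|z| .
$$
Therefore $e^{-t}|z_t|$, stopped when $|z|$ leaves $(1/k,k)$, is a bounded submartingale. If $E\sup_{s\le t}|z_s|$ is finite, dominated convergence as $k\to\infty$ gives
$$
E|z_t|\ge E\big[|z_t|\mathbf 1_{\{\tau>t\}}\big]\ge e^t|z_0| . \tag{21}
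$$
If it is infinite, the asserted inequality is trivial. In particular, $\sup_t|z_t|$ is not bounded by any constant with probability one.

Finally, suppose that $V=x^TPx$ is a stochastic CLF. The function $\mathcal L^uV(x)$ is convex in $u$ and homogeneous of degree two in $(x,u)$. A partition of unity on the unit sphere, extended homogeneously, gives a globally Lipschitz feedback with $\mathcal LV\le-\varepsilon V$ for some $\varepsilon>0$. Under this feedback, $E\sup_{s\le t}|x_s|$ is finite and $E|x_t|^2\to0$. This contradicts (21). ∎

For $\ell<n$, the noise in parts a and c does not depend on the input. These systems have exactly the form that dynamic feedback linearization produces in [1]. Part a shows that such a linearization alone does not imply stabilizability. Part c shows that quadratic CLFs miss stabilizable systems.

We finish with the linearized wheeled robot of [1]. Its state consists of the position $(x_1,x_2)$ and the velocity $(x_3,x_4)$. We add a fourth noise channel:
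$$
\begin{aligned}
dx_1&=x_3\,dt+\sigma_1\chi\,dW_1+\gamma_1(x,u)\,dW_4,\\
dx_2&=x_4\,dt+\sigma_2\chi\,dW_2+\gamma_2(x,u)\,dW_4,\\
dx_3&=(u_1-\tfrac12\sigma_3^2x_3)\,dt-\sigma_3x_4\,dW_3+\gamma_3(x,u)\,dW_4,\\
dx_4&=(u_2-\tfrac12\sigma_3^2x_4)\,dt+\sigma_3x_3\,dW_3+\gamma_4(x,u)\,dW_4,
\end{aligned}
$$
where $\chi=\min\{1,(x_1^2+x_2^2)^{1/2}/r_g\}$. For example, lateral slip proportional to speed corresponds to a multiple of $\gamma=(-x_4,x_3,0,0)$, which is not triangular.

With $\nu(i)=i+2$, we have $a_i(s)=s$, and the first three columns of every $\Sigma_i(0,s)$ vanish. Theorems 1 and 2 therefore apply for all $\sigma_1,\sigma_2,\sigma_3$, all $r_g>0$, and every globally Lipschitz $\gamma$ with $\gamma(0)=0$. This statement concerns the linearized model, since the transformation from robot coordinates is singular at zero speed.

## 6 Conclusion

Triangular noise is not necessary for global stabilization of stochastic strict-feedback systems. Under the sign and growth conditions of Assumptions 1 and 3, it suffices that each virtual input, acting alone, excites the states up to its level through noise of rank at most one. The intensity is arbitrary, whereas rank two at a single level can defeat every controller. For globally Lipschitz systems, the rank and sign conditions yield a continuous viscosity CLF and an MPC law that is exponentially stabilizing in any prescribed moment of order below one. It remains open whether the CLF can be chosen twice differentiable away from the origin, whether the feedback can be chosen continuous, and how the constants depend on the noise intensity.
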